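# Large-scale Uncertainty Quantification for Latent Variable Models Without Exact Conditional Sampling

Claude

*Autonomous unpublished manuscript*

## Abstract

Stochastic gradient Langevin dynamics (SGLD) handles latent variable models by updating the latent variables in each minibatch before taking a gradient step. Wang and Huggins (2026) derived a jump–diffusion scaling limit for this algorithm when every update is an exact conditional draw. We extend their theorem to updates by a Markov kernel that leaves the conditional distribution invariant. In the regime used for uncertainty quantification, the extension needs neither reversibility nor mixing. The global parameter converges to a Gaussian process with memory, which solves an explicit stochastic Volterra equation. We show that Bernstein–von Mises tuning yields the correct limiting covariance for every ergodic kernel, however slowly it mixes, and we prove a converse. Sandwich tuning and averaging over several latent chains can both understate uncertainty. Under geometric ergodicity and stronger moment conditions, the covariance formulas also describe the algorithm itself over runs of any polynomial length.

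## 1. Introduction

Subsampling Markov chain Monte Carlo makes approximate Bayesian inference affordable in models with one latent variable per observation. The SGLD–Gibbs algorithm draws a minibatch, resamples its latent variables, and takes an SGLD step (Welling and Teh, 2011) along the complete-data score. Wang and Huggins (2026) showed that the rescaled global parameter converges to an Ornstein–Uhlenbeck (OU) process and that a given latent variable converges to an independent jump process. Their limit yields tuning rules for uncertainty quantification.

That theory requires exact conditional draws. These are often unavailable: random effects are typically updated by Metropolis steps, and topic assignments by coordinatewise sweeps. An updated latent variable then depends on its previous value, which was generated under an earlier parameter. Wang and Huggins leave the analysis of such temporal dependence open. It is not a small perturbation, because under their tuning the parameter moves a distance comparable to the posterior spread between two visits to the same observation.

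We solve this problem for invariant kernels acting on local latent variables.

1. **Joint scaling limit (Theorem 3.1).** We identify the limit when latent variables are visited more slowly than, as fast as, or faster than the parameter moves. Exact draws give back the limit of Wang and Huggins.
2. **Calibration (Theorem 3.2).** We compute the limiting covariance and characterize the tunings for which it does not depend on the kernel.
3. **Long runs (Theorem 3.3).** We prove convergence of the last iterate and of ergodic averages over polynomially many epochs. Even for exact draws, this does not follow from the earlier finite-horizon theorem.

### 1.1 Related Work and Alternative Approaches

OU limits for stochastic approximation are classical (Kushner and Yin, 2003). Their use in tuning was developed by Mandt et al. (2017) and Negrea et al. (2023), and calibration by Fisher preconditioning goes back to Ahn et al. (2012). Wang et al. (2025) give functional error bounds in one dimension without latent variables. We take our scaling and tuning conventions from Negrea et al. and from Wang and Huggins, whose theorem is the closest prior result.

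Stochastic approximation with Markov noise is usually analyzed through the Poisson equation (Benveniste et al., 1990; Andrieu et al., 2005). Kuhn et al. (2020) and Baey et al. (2023) prove convergence of latent variable algorithms with Markov updates for a fixed dataset and decreasing steps. In those settings the latent chain is fast relative to the parameter. We use the Poisson equation in the corresponding regime, and our kernel assumptions are modeled on those of Andrieu et al. Ascolani and Zanella (2024) study large-sample mixing of Gibbs samplers without subsampling.

Two recent papers meet the same obstacle. Baek and Berchuck (2026) use inner MCMC in mixed models but assume independent conditional draws in their theory. Mendes (2026) treats averaged stochastic gradient estimates with chains restarted at each visit, and removes the bias with logarithmically many transitions per visit or a coupling correction. We keep the state of each chain and make one transition per visit.

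Memory terms that arise from eliminating many auxiliary variables are familiar in statistical physics (Zwanzig, 1973). Our calibration identity is a fluctuation–dissipation relation in the sense of Kubo (1966).

## 2. Preliminaries and Problem Setup

### 2.1 Latent Variable Models

The observations $X_1,X_2,\dots$ are i.i.d. from a law $P$, which need not belong to the model. The model has joint density $p(x,z\mid\theta)$, with $\theta\in\mathbb R^d$ and $z$ in a Polish space, and prior $\pi_0$. Let $\pi_{\theta,x}$ be the conditional law of $z$ given $x$, and put
$$
\ell(\theta;x)=\log p(x\mid\theta),\qquad g_\theta=\nabla_\theta\log p(x,z\mid\theta),\qquad s_\theta=g_\theta-\nabla\ell(\theta;x).
$$
Let $\hat\theta=\hat\theta^{(n)}$ be a critical point of $\sum_{i\le n}\ell(\cdot;X_i)$ that converges in probability to $\theta_\star$. Write $g=g_{\theta_\star}$ and $s=s_{\theta_\star}$. For $X\sim P$ and $Z\mid X\sim\pi_{\theta_\star,X}$, set $\langle f,f'\rangle=\mathbb E[f(X,Z)f'(X,Z)^\top]$. The information matrices are
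$$
J_\star=-\mathbb E\nabla^2\ell(\theta_\star;X),\quad I_\star=\mathbb E[\nabla\ell(\theta_\star;X)^{\otimes2}],\quad M_\star=\langle s,s\rangle,\quad \widetilde I_\star=I_\star+M_\star .
$$

### 2.2 SGLD with Markov Updates

Let $K_{\theta,x}$ be a Markov kernel that leaves $\pi_{\theta,x}$ invariant. We often omit the subscript $x$. Fix a step size $h$, batch size $b$, inverse temperature $\beta$ and preconditioner $\Gamma\succ0$.

**Algorithm 1.** Given $\theta_0$, draw $z_{i,0}\sim\pi_{\theta_0,X_i}$ independently. For $k=0,1,\dots$:

1. Draw indices $i_{k,1},\dots,i_{k,b}$ uniformly with replacement.
2. For each distinct drawn index $i$, independently sample $z_{i,k+1}\sim K_{\theta_k,X_i}(z_{i,k},\cdot)$. Keep the other latent variables.
3. With independent standard Gaussian $\xi_k$, set
$$
\theta_{k+1}=\theta_k+\frac h2\Gamma\Big\{\frac1n\nabla\log\pi_0(\theta_k)+\frac1b\sum_{l=1}^b g_{\theta_k}(X_{i_{k,l}},z_{i_{k,l},k+1})\Big\}+\sqrt{h/\beta}\,\Gamma^{1/2}\xi_k .
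$$

SGLD–Gibbs is the case $K_{\theta,x}(z,\cdot)=\pi_{\theta,x}$, in which the initial latent values never affect the updates.

Geometrically ergodic kernels (Assumption A.4) do not need exact initialization either. After $j$ preliminary sweeps at $\theta_0$ from states $z_i$, the total variation error of the whole latent vector is at most $C\rho^j\sum_iV(X_i,z_i)$. If this sum is polynomial in $n$, a one-time cost of $O(\log n)$ sweeps preserves all our limits.

### 2.3 Scaling Limits for SGLD–Gibbs

Let $h=c_hn^{-\mathfrak h}$, $b=\lfloor c_bn^{\mathfrak b}\rfloor$ and $\beta=c_\beta n^{\mathfrak t}$. We allow $c_\beta=\infty$, and take $c_b$ to be an integer if $\mathfrak b=0$. Put
$$
\mathfrak w=\tfrac12\min\{\mathfrak h+\mathfrak b,\mathfrak t\},\qquad \alpha=n^{\mathfrak h},\qquad w=n^{\mathfrak w},\qquad \vartheta^{(n)}_t=w(\theta_{\lfloor\alpha t\rfloor}-\hat\theta).
$$
Throughout, $\mathfrak h>0$, $0\le\mathfrak b<1$ and $0<\mathfrak w<1$. Define
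$$
D=\frac{c_h}2\Gamma,\quad \tau=\frac{\mathbf 1\{\mathfrak h+\mathfrak b\le\mathfrak t\}}{c_b},\quad A_0=\frac{c_h}{c_\beta}\Gamma\,\mathbf 1\{\mathfrak t\le\mathfrak h+\mathfrak b\},\quad A=A_0+\tau D\widetilde I_\star D,
$$
and $\lambda=c_b\mathbf 1\{\mathfrak h+\mathfrak b=1\}$. The symbol $\Rightarrow$ means weak convergence, in probability, of conditional laws given the data. Paths carry the Skorokhod topology.

**Theorem 2.1** (Wang and Huggins, 2026, Theorem 3.1). *Suppose the draws are exact, $\mathfrak h+\mathfrak b\le1$, and the regularity conditions of that paper hold. Then $(\vartheta^{(n)}_t,z_{1,\lfloor\alpha t\rfloor})$ converges to a pair of independent processes. The first solves $d\vartheta_t=-DJ_\star\vartheta_t\,dt+A^{1/2}dW_t$. The second is redrawn from $\pi_{\theta_\star,X_1}$ at rate $\lambda$.*

The two indicators in $A$ are interchanged in the original statement. We use the order given by the variance calculation in its proof.

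### 2.4 Uncertainty Quantification

We call $\mathfrak h+\mathfrak b=\mathfrak t=1$ the *statistical regime*. There $w=\sqrt n$, and one unit of time is $\lambda$ epochs. Writing $c_h=4w_1c_b$ and $c_\beta=1/w_2$ gives
$$
D=2\lambda w_1\Gamma,\qquad A=2w_2D+\lambda^{-1}D\widetilde I_\star D.
$$
Two tunings recommended by Wang and Huggins are the following.

- **Bernstein–von Mises (BvM):** $\Gamma=\widetilde I_\star^{-1}$ and $w_1+w_2=1$. This gives $A=2D$ and, with exact draws, stationary covariance $J_\star^{-1}$.
- **Sandwich:** $\Gamma=J_\star^{-1}$, $w_1=1$ and $w_2=0$. With exact draws the stationary covariance is $J_\star^{-1}\widetilde I_\star J_\star^{-1}$, an upper bound on the sampling covariance $J_\star^{-1}I_\star J_\star^{-1}$.

## 3. Main Results

The assumptions are stated in Appendix A, and the proofs are in Appendices B and C.

### 3.1 Scaling-limit objects and the memory kernel

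Let $K$ be the operator $Kf(x,z)=\int K_{\theta_\star,x}(z,dz')f(x,z')$. By invariance it is a contraction on $L^2$ of the law of $(X,Z)$. Define the score autocovariances and the *memory kernel* by
$$
M_j=\langle K^js,s\rangle,\qquad R(t)=\langle e^{\lambda t(K-\mathrm{Id})}Ks,s\rangle=e^{-\lambda t}\sum_{j\ge0}\frac{(\lambda t)^j}{j!}M_{j+1}\quad(t\ge0),
$$
with $R(-t)=R(t)^\top$ for $t>0$.

Let $\alpha'=\min\{\alpha,n^{1-\mathfrak b}\}$ and $\zeta^{(n)}_{i,t}=z_{i,\lfloor\alpha't\rfloor}$. The latent and global clocks agree when $\mathfrak h+\mathfrak b\le1$. Otherwise we view the latent variables on the scale of epochs.

### 3.2 Joint scaling limit for global and latent parameters

**Theorem 3.1** (Joint scaling limit with Markov updates). *Suppose Assumptions A.1–A.3 hold, together with A.4 if $\mathfrak h+\mathfrak b>1$. For every fixed $i_0$,*
$$
(\vartheta^{(n)},\zeta^{(n)}_1,\dots,\zeta^{(n)}_{i_0})\Rightarrow(\vartheta,\zeta_1,\dots,\zeta_{i_0}).
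$$
*Given the data, the limits are mutually independent and have the following laws.*

1. *If $\mathfrak h+\mathfrak b\le1$, then $\vartheta$ is the unique continuous solution of*
$$
\vartheta_t=\vartheta_0-D\int_0^t\big\{J_\star\vartheta_r+R(t-r)(\vartheta_r-\vartheta_0)\big\}dr+\Xi_t, \tag{1}
$$
*where $\Xi$ is a continuous centered Gaussian process with*
$$
\operatorname{Cov}(\Xi_t,\Xi_{t'})=A\min(t,t')+\tau\lambda\int_0^t\!\!\int_0^{t'}DR(r-r')D\,dr'dr. \tag{2}
$$
2. *If $\mathfrak h+\mathfrak b>1$, then $d\vartheta_t=-DJ_\star\vartheta_t\,dt+A_K^{1/2}dW_t$, where*
$$
A_K=A+\tau D\sum_{j\ge1}(M_j+M_j^\top)D.
$$
3. *Each $\zeta_i$ is a jump process with initial law $\pi_{\theta_\star,X_i}$ and generator $c_b\mathbf 1\{\mathfrak h+\mathfrak b\ge1\}(K_{\theta_\star,X_i}-\mathrm{Id})$.*

For exact draws $Ks=0$, so $R=0$ and we obtain the limit in Theorem 2.1. For other kernels the three regimes behave differently.

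- If $\mathfrak h+\mathfrak b<1$, then $R(t)=M_1$ for $t\ge0$. The drift gains the term $-DM_1(\vartheta_t-\vartheta_0)$, which depends on the starting point for all time.
- If $\mathfrak h+\mathfrak b=1$, the drift has memory, and so does the noise when $\tau>0$.
- If $\mathfrak h+\mathfrak b>1$, the only change is that $M_\star$ is replaced by a long-run variance.

The theorem also covers new cases with exact draws. In the statistical regime, the conditions for Theorem 2.1 require $\mathfrak b<1/4$ and more than six moments of $\sup_z|g(X,z)|$. We allow every $\mathfrak b<1$, scores unbounded in $z$, and an envelope with $2+\varepsilon$ moments. Our envelope applies on a neighborhood of $\theta_\star$, so the two sets of conditions are not formally nested.

### 3.3 Parameter tuning and uncertainty quantification

For the rest of Section 3 we work in the statistical regime and assume $J_\star\succ0$. With $*$ denoting convolution on $[0,\infty)$, define matrix functions by
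$$
\Phi_t=\mathrm{Id}-\int_0^tD\{J_\star+R(t-r)\}\Phi_r\,dr,\qquad \Psi=\Phi+\Phi*(DR).
$$
Call $K$ *ergodic* if every $f\in L^2$ with $Kf=f$ depends only on $x$. We will use the step-size condition
$$
2\lambda D^{-1}\succ M_\star,\qquad\text{equivalently}\qquad \Gamma^{-1}\succ w_1M_\star. \tag{3}
$$

**Theorem 3.2** (Calibration). *Let $\vartheta$ solve (1).*

1. *The law of $\vartheta_t$ is $\mathcal N(\Psi_t\vartheta_0,\Sigma_t)$, where*
$$
\Sigma_t=J_\star^{-1}-\Psi_tJ_\star^{-1}\Psi_t^\top+\int_0^t\Phi_r(A-2D)\Phi_r^\top dr.
$$
2. *If $K$ is ergodic and (3) holds, then $\Psi_t\to0$ and $\Phi\in L^2(0,\infty)$. Hence $\vartheta_t$ converges in law to $\mathcal N(0,\Sigma_K)$, where*
$$
\Sigma_K=J_\star^{-1}+\int_0^\infty\Phi_r(A-2D)\Phi_r^\top dr. \tag{4}
$$
3. *If $A=2D$ and $I_\star\succ0$, then (3) holds and $\Sigma_K=J_\star^{-1}$ for every ergodic $K$.*
4. *Conversely, suppose $M_\star\succ0$ and (3) holds. If $\Sigma_K$ is the same for all the lazy Gibbs kernels $\gamma\delta_z+(1-\gamma)\pi_{\theta,x}$, $0\le\gamma<1$, then $A=2D$.*

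BvM tuning therefore needs no correction for latent autocorrelation. The kernel affects the approach to equilibrium, but the equilibrium law is the same. The reason is that the same function $R$ appears in the drift (1) and in the noise (2).

### 3.4 Long runs

Theorem 3.2 lets $t\to\infty$ after $n\to\infty$. The next result lets them grow together. Write $\widehat R$ for the Laplace transform of $R$.

**Theorem 3.3** (Polynomial horizons). *Suppose Assumption A.1 holds, and A.2–A.4 hold for every $q>2$ with the same $V$ and $U$. Suppose also that*
$$
\det\{J_\star+\omega D^{-1}+\omega\widehat R(\omega)\}\ne0\quad\text{whenever }\operatorname{Re}\omega\ge0. \tag{5}
$$
*Then $\Phi$ and $\Psi$ decay exponentially. If $t_n\to\infty$ at most polynomially fast, then $\vartheta^{(n)}_{t_n}\Rightarrow\mathcal N(0,\Sigma_K)$, with $\Sigma_K$ given by (4). Moreover, for bounded continuous $f$,*
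$$
\frac1{t_n}\int_0^{t_n}f(\vartheta^{(n)}_t)\,dt\longrightarrow\int f\,d\mathcal N(0,\Sigma_K)\quad\text{in probability}.
$$
*Condition (5) follows from (3), and it holds for every tuning when the draws are exact.*

### 3.5 Averaging over several latent chains

Suppose each observation carries $S$ latent chains, initialized and updated independently given the parameter, and their scores are averaged. Put $\widetilde I^{(S)}_\star=I_\star+M_\star/S$ and $A_S=A_0+\tau D\widetilde I_\star^{(S)}D$.

**Corollary 3.4.** *Under Assumptions A.1–A.3, the global limit solves (1), with $A$ and $R$ replaced by $A_S$ and $R/S$ in (2) only. Whenever $\Psi_t\to0$ and $\Phi\in L^2$, its limiting covariance is*
$$
S^{-1}J_\star^{-1}+\int_0^\infty\Phi_r(A_S-2D/S)\Phi_r^\top dr.
$$

The rule for $S$ exact draws is $\Gamma=(\widetilde I_\star^{(S)})^{-1}$ and $w_1+w_2=1$. With Markov updates and $S>1$, it need not be calibrated. A rule that works for every ergodic kernel, when $I_\star\succ0$, is to keep this $\Gamma$, take $w_1+w_2=1/S$, and multiply the centered samples by $\sqrt S$.

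### 3.6 Proof sketch of Theorem 3.1

The global parameter is no longer a Markov chain, so convergence of a finite-dimensional generator is not available. Its drift involves the empirical average of $Ks$ over all latent variables. The drift of that average involves the average of $K^2s$, and so on. We treat the whole sequence as one element of a weighted $\ell^1$ space.

The main step is to find how these averages respond to a change in $\theta$. Invariance lets us transfer the perturbation from $K_\theta$ to $\pi_\theta$, whose logarithmic derivative is $s_\theta$. This is the idea behind the perturbation formula of Schweitzer (1968), and it avoids differentiating the kernel. The result is a linear system driven by martingales, up to a small error. Eliminating the averages from its limit gives (1).

## 4. A Gaussian Random-Effects Example

Let $z\sim\mathcal N(\theta,0.1)$ and $X\mid z\sim\mathcal N(z,0.9)$, with true law $P=\mathcal N(0,4)$. Then $J_\star=1$, $I_\star=4$ and $M_\star=9$. The conditional law is $\mathcal N(\bar z,0.09)$ with $\bar z=0.9\theta+0.1x$. For $|\gamma|<1$, consider the update
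$$
z'=\bar z+\gamma(z-\bar z)+0.3\sqrt{1-\gamma^2}\,\xi,\qquad\xi\sim\mathcal N(0,1).
$$
Negative $\gamma$ gives the overrelaxation of Adler (1981). Assumptions A.2–A.4 hold for all $q$ with $V=C(1+|x|+|z|)$ and $B=C_q(1+|x|)^q$.

Here $Ks=\gamma s$, so $R(t)=9\gamma e^{-\nu t}$ with $\nu=\lambda(1-\gamma)$. Writing $a_1=D+\nu+9\gamma D$, we have
$$
\widehat\Phi(\omega)=\frac{\omega+\nu}{\omega^2+a_1\omega+D\nu}.
$$
Condition (5) holds exactly when $a_1>0$, and then $2D\int_0^\infty\Phi_t^2dt=(D+\nu)/a_1$. This gives the following limiting variances.

| Tuning | Target | Limiting variance | $\gamma=0$ | $\gamma=0.5$ | $\gamma=0.9$ |
|---|---|---|---|---|---|
| BvM, $S=1$ | 1 | $1$ | 1 | 1 | 1 |
| Sandwich, $S=1$ | 4 | $1+12\frac{3-\gamma}{3+17\gamma}$ | 13 | 3.61 | 2.38 |
| Exact-draw BvM rule, $S=9$, $w_1=1$ | 1 | $\frac19+\frac89\cdot\frac{7-5\gamma}{7+13\gamma}$ | 1 | 0.41 | 0.23 |

Sandwich tuning is conservative for exact draws, but it understates the sampling variance once $\gamma>3/7$. For $\gamma<-3/17$ its limit is unstable.

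## 5. Discussion and Future Work

In the large-sample limit, one invariant transition per visit suffices for BvM uncertainty quantification. Other tunings generally depend on the score autocovariances through (4).

Our results are local: the parameter starts within $O(1/w)$ of $\hat\theta$, and the latent variables start at or near conditional equilibrium. We do not treat cold starts, growing dimension, or latent variables shared between observations. Unadjusted Langevin updates of the latent variables are also excluded, because they are not exactly invariant.

## A. Preliminaries for the Proofs

### A.1 Assumptions

Let $U$ be a closed ball of positive radius centered at $\theta_\star$. All functions and kernels are jointly measurable. The bounds below hold for all $x,z$ and $\theta,\theta'\in U$.

**Assumption A.1.** The critical point $\hat\theta$ and the starting point $\theta_0$ are functions of the data. In probability, $\hat\theta\to\theta_\star$ and $\vartheta_0^{(n)}\to\vartheta_0\in\mathbb R^d$. The function $\nabla\log\pi_0$ is bounded on $U$.

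**Assumption A.2.** The density $p(x,z\mid\theta)$ is positive and $C^2$ in $\theta$, and $p(x\mid\theta)$ is finite and continuous in $\theta$. There are $q>2$, $V(x,z)\ge1$ and $B(x)$ with $\mathbb EB(X)<\infty$ such that
$$
|g_\theta|\le V,\qquad|\nabla g_\theta|\le V^2,\qquad\pi_{\theta,x}(V^q)\le B(x)\le CV(x,z)^q.
$$

**Assumption A.3.** We have $\pi_\theta K_\theta=\pi_\theta$ and $K_\theta V^q\le CV^q$. For $a\in\{0,1\}$ and $|f|\le V^a$,
$$
|K_\theta f-K_{\theta'}f|\le C|\theta-\theta'|V^{a+1}.
$$

**Assumption A.4** (used only where stated). For some $\rho\in(0,1)$ and all $j\ge1$,
$$
K_\theta V^q\le\rho V^q+B,\qquad\|K_\theta^j(z,\cdot)-\pi_\theta\|_{\rm TV}+|K_\theta^js_\theta|\le C\rho^jV.
$$

Given A.2, exact and lazy Gibbs kernels satisfy A.3 and A.4, by Lemma A.5 below.

Assumption A.3 also holds for every Metropolis–Hastings kernel with a $\theta$-independent proposal $Q$ satisfying $QV^q\le CV^q$. Indeed, $r\mapsto\min(1,e^r)$ is 1-Lipschitz, so the acceptance probability has Lipschitz constant $V(x,z)+V(x,z')$ in $\theta$. Fixed finite mixtures and compositions preserve A.3, so Metropolis-within-Gibbs sweeps are covered.

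### A.2 Technical Lemmas

We write $\|\cdot\|_m$ for the $L^m$ norm. Jensen's inequality gives $K_\theta V^a\le CV^a$ for $0\le a\le q$. We will often use the truncation bound
$$
V^2\mathbf 1\{V>a\}\le a^{2-q}V^q\qquad(a\ge1). \tag{6}
$$

**Lemma A.5.** *Under A.2, $\ell$ is $C^2$, $\pi_\theta s_\theta=0$, and*
$$
\nabla(\pi_\theta f)=\pi_\theta(fs_\theta^\top)\qquad\text{for }|f|\le V. \tag{7}
$$
*Also $|\nabla\ell|^2+|\nabla^2\ell|\le CB^{2/q}$, $|s_\theta|\le CV$ and $|\nabla s_\theta|\le CV^2$. If A.3 holds too, then $K_\theta^js_\theta$ is pointwise continuous in $\theta$, and $|K^j_\theta s_\theta|\le C\rho^jV$ for some finite $\rho$.*

*Proof.* Scheffé's lemma makes $\pi_\theta$ continuous in total variation. By (6), $\pi_\theta f_\theta$ is then continuous whenever $f_\theta$ is pointwise continuous and $|f_\theta|\le CV^2$.

Apply the fundamental theorem of calculus and Fubini's theorem to $\int fp(x,z\mid\theta)dz$ and $\int g_\theta p(x,z\mid\theta)dz$. This gives (7), $\nabla\ell=\pi_\theta g_\theta$ and $\nabla^2\ell=\pi_\theta(\nabla g_\theta+g_\theta s_\theta^\top)$, from which the bounds follow. The last two claims follow by induction from A.3, dominated convergence and $K_\theta V\le CV$. ∎

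Under A.4 we always take $\rho<1$ in this lemma.

For martingale differences $d_l$ and $m\ge2$, Burkholder's inequality gives
$$
\Big\|\sum_ld_l\Big\|_m\le C_m\Big(\sum_l\|d_l\|_m^2\Big)^{1/2}. \tag{8}
$$
Suppose $F$ is a function of independent variables and $F^{(l)}$ does not depend on the $l$th one. The $l$th Doob martingale difference of $F$ equals that of $F-F^{(l)}$, so
$$
\|F-\mathbb EF\|_m\le 2C_m\Big(\sum_l\|F-F^{(l)}\|_m^2\Big)^{1/2}. \tag{9}
$$
Finally, write $\Delta N_l=N_{l+1}-N_l$. If $N_0=0$ and $\mathsf Q$ is linear, summation by parts gives
$$
\sum_{l<k}\mathsf Q^{k-1-l}\Delta N_l=\mathsf Q^kN_k+\sum_{l<k}\mathsf Q^{k-1-l}(\mathrm{Id}-\mathsf Q)(N_k-N_l). \tag{10}
$$

### A.3 Reduction to a fixed data sequence

As in Negrea et al. (2023), it suffices to work along subsequences on which the limits in A.1 hold almost surely.

The uniform strong law (Jennrich, 1969) states that sample averages converge uniformly, almost surely, for a function that is continuous in a compact parameter and has an integrable envelope. By Lemma A.5 it applies to $B$, $\nabla\ell$ and $\nabla^2\ell$. It also applies to the first and second conditional moments and covariances of the scores and their kernel iterates, including when the function and the law have different parameters in $U$.

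Only countably many such functions occur. We fix a data sequence for which all these laws hold. From now on, expectations for the algorithm are conditional on this sequence. Constants may depend on it, but not on $n$, $k$ or $j$.

## B. Proof of Theorem 3.1

### B.1 Notation and localization

Let $\mathcal B_n$ be the closed ball of radius $w^{-1/2}$ about $\hat\theta$, and let $\bar\theta_k$ be the projection of $\theta_k$ onto it. We modify Algorithm 1 by evaluating all kernels and gradients at $\bar\theta_k$. The two algorithms agree up to and including the time
$$
k_{\rm ex}=\min\{k:\theta_k\notin\mathcal B_n\}.
$$
We analyze the modified algorithm and show that it exits with vanishing probability.

Let $\mathcal F_k$ be its natural filtration. A hat denotes evaluation at $\hat\theta$. Set
$$
u_k=w(\theta_k-\hat\theta),\qquad\mu_k f=\frac1n\sum_if(X_i,z_{i,k}),\qquad\hat\pi f=\frac1n\sum_i\pi_{\hat\theta,X_i}f.
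$$
An index is visited with probability $p_n=1-(1-1/n)^b\sim b/n$. Put $\lambda_n=\alpha b/n\sim\alpha p_n$, and note that $w^2/(\alpha b)\to\tau$.

Fix a horizon $T$. The estimates in Sections B.2 and B.3 are uniform over $k\le T\alpha$ if $\mathfrak h+\mathfrak b\le1$, and over all $k$ under A.4. In these ranges,
$$
\mathbb EV^q(X_i,z_{i,k})\le CB(X_i). \tag{11}
$$
To see this, call the left side $y_k$, so that $y_0\le B(X_i)$. In the first case $y_{k+1}\le(1+Cp_n)y_k$ and $kp_n\le C$. In the second, $y_{k+1}\le\{1-p_n(1-\rho)\}y_k+p_nB(X_i)$.

Consequently $\|\mu_kV^q\|_m\le C_m$ for $m=1$. Under the hypotheses of Theorem 3.3 this holds for every $m\ge1$, by Jensen's inequality and (11) with exponent $qm$. The next two lemmas hold for these values of $m$, with an exponent $\delta>0$ that does not depend on $m$.

### B.2 Response of the latent variables

**Lemma B.1.** *Let $(\psi_u)_{|u|\le\sqrt w}$ be nonrandom functions with $|\psi_u|\le V^2$ and $|\psi_u-\psi_{u'}|\le|u-u'|V^2$. Uniformly over such families,*
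$$
\big\|\sup_u|(\mu_k-\hat\pi)\psi_u|\big\|_m\le C_mn^{-\delta}.
$$

*Proof.* First take a scalar $f$ with $|f|\le1$. Put $Q=(1-p_n)\mathrm{Id}+p_n\hat K$ and $k_0=(k-\lceil p_n^{-1}\log^2n\rceil)_+$. Telescoping $\mu_l(Q^{k-l}f)$ gives
$$
(\mu_k-\hat\pi)f=\{\mu_{k_0}Q^{k-k_0}f-\hat\pi f\}+p_n\sum_{l=k_0}^{k-1}\mu_l(K_{\bar\theta_l}-\hat K)Q^{k-1-l}f+\sum_{l=k_0}^{k-1}d_l,
$$
where the $d_l$ are martingale differences with $|d_l|\le4b/n$.

By the Azuma–Hoeffding inequality, the last sum is sub-Gaussian with variance proxy $C(b/n)\log^2n$. By A.3, the middle term is at most $Cw^{-1/2}p_n\sum_l\mu_lV$, simultaneously for all $f$.

If $k_0>0$, then for large $n$ we are in the case where A.4 holds, and the first term is at most $Ce^{-(1-\rho)\log^2n}\mu_{k_0}V$. If $k_0=0$, the first term is an average of independent bounded variables. Its mean is $O(1/w)$ by invariance and (7), and its centered part has variance proxy $C/n$.

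Apply these bounds to $f=a^{-2}\psi_u\mathbf 1\{V\le a\}$, with $u$ in a $1/n$-net of polynomial cardinality. The maximum over the net costs a factor $C_m\sqrt{\log n}$ in the sub-Gaussian terms. With (6), we obtain the bound
$$
C_m\big[a^{2-q}+a^2\{w^{-1/2}+(b/n)^{1/2}\}\log^2n\big].
$$
Take $a$ to be a sufficiently small positive power of $n$. ∎

**Lemma B.2.** *Let $(F_\theta)_{\theta\in\mathcal B_n}$ be nonrandom functions with $\pi_{\theta,x}F_\theta=0$, $|F_\theta|\le V$ and $|F_\theta-F_{\theta'}|\le|\theta-\theta'|V^2$. For $k<k_{\rm ex}$,*
$$
\big|w\mu_k(F_{\theta_k}-F_{\hat\theta})+\hat\pi(F_{\hat\theta}\hat s^\top)u_k\big|\le\epsilon_k(1+|u_k|),
$$
*where $\|\epsilon_k\|_m\le C_mn^{-\delta}$ uniformly over such families.*

*Proof.* The functions $\psi_u=w(F_{\hat\theta+u/w}-F_{\hat\theta})/\{2(1+|u|)\}$ satisfy the hypotheses of Lemma B.1. We may therefore replace $\mu_k$ by $\hat\pi$.

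Let $\theta=\hat\theta+u/w$ and $\theta(t)=\hat\theta+tu/w$. The centering of $F$ and (7) give
$$
w\hat\pi(F_\theta-F_{\hat\theta})=\frac wn\sum_i(\pi_{\hat\theta,X_i}-\pi_{\theta,X_i})F_\theta=-\int_0^1\frac1n\sum_i\pi_{\theta(t),X_i}(F_\theta s_{\theta(t)}^\top)\,u\,dt.
$$
Now replace $\theta$ and $\theta(t)$ by $\hat\theta$ in the $i$th matrix. On $\{V>a\}$ this costs at most $Ca^{2-q}B(X_i)$. On $\{V\le a\}$ the integrand is bounded by $Ca^2$ and is $Ca^3$-Lipschitz in the parameters, while the measure moves by at most $Cw^{-1/2}B(X_i)^{1/q}$ in total variation.

The average error is thus at most $C(a^{2-q}+a^3w^{-1/2})$. Take $a=w^{1/12}$ and decrease $\delta$ if necessary. ∎

Fix $\kappa>\rho$, with $\kappa<1$ under A.4. Let $\mathsf H$ be the Banach space of sequences $y=(y^j)_{j\ge1}$ in $\mathbb R^d$ with norm $\|y\|=\sum_j\kappa^{-j}|y^j|$. The shift $(\mathsf Sy)^j=y^{j+1}$ has norm at most $\kappa$. The map $\mathsf Mu=(M_ju)_{j\ge1}$ is bounded, since $|M_j|\le C\rho^j$.

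Put $f_j=K^js$, $\hat f_j=\hat K^j\hat s$ and $Y_k^j=w\mu_k\hat f_j$. Define martingales started at zero by letting $\Delta N_k^0$ and $\Delta N^j_k$ be, respectively,
$$
\frac w{\alpha b}\sum_{l=1}^bg_{\bar\theta_k}(X_{i_{k,l}},z_{i_{k,l},k+1}),\qquad\frac w{\alpha b}\sum_{i=1}^n\{\hat f_j(X_i,z_{i,k+1})-\hat f_j(X_i,z_{i,k})\}, \tag{12}
$$
minus their conditional means given $\mathcal F_k$. Let $N=(N^j)_{j\ge1}$ and $G_k=w\sqrt{h/\beta}\,\Gamma^{1/2}\sum_{l<k}\xi_l$.

For $k<k_{\rm ex}$, the conditional mean of the minibatch score is
$$
\frac1n\sum_i\nabla\ell(\theta_k;X_i)+\mu_k(K_{\theta_k}s_{\theta_k}),
$$
and that of $\Delta Y^j_k$ is $p_nw\mu_k(K_{\theta_k}-\mathrm{Id})\hat f_j$. Apply Lemma B.2 to $C^{-1}K_\theta s_\theta$ and to $C^{-1}\rho^{-j}(K_\theta-\mathrm{Id})\hat f_j$. Both families are centered by invariance, and both satisfy the required bounds by A.3 and Lemma A.5. We get
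$$
\Delta u_k=\alpha^{-1}D(-J_\star u_k+Y_k^1-M_1u_k+e_k^0)+D\Delta N_k^0+\Delta G_k, \tag{13}
$$
$$
\Delta Y_k=p_n\{(\mathsf S-\mathrm{Id})(Y_k-\mathsf Mu_k)+e_k\}+\lambda_n\Delta N_k, \tag{14}
$$
where
$$
|e_k^0|+\|e_k\|\le\{\epsilon_k+o(1)\}(1+|u_k|),\qquad\|\epsilon_k\|_m\le C_mn^{-\delta}. \tag{15}
$$
Here we summed the errors from Lemma B.2 with the weights $(\rho/\kappa)^j$. The $o(1)$ is nonrandom and uniform in $k$. It contains the prior term, which is $O(w/n)$, the error in the empirical Hessian on $\mathcal B_n$, and $\sum_j\kappa^{-j}|\hat\pi(\hat f_j\hat s^\top)-M_j|$. This last sum vanishes by dominated convergence.

### B.3 The noise terms

Let $Z'\mid X,Z\sim K_{\theta_\star,X}(Z,\cdot)$. Put $\chi^0=g(X,Z')$ and $\chi^j=f_j(X,Z')-f_j(X,Z)$. These variables are centered, because $\mathbb E\nabla\ell(\theta_\star;X)=0$ by A.1 and the uniform strong law. For $j,l\ge1$, their covariances are
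$$
\Omega^{00}=\widetilde I_\star,\qquad\Omega^{j0}=\langle f_j,s-f_1\rangle,\qquad\Omega^{jl}=2\langle f_j,f_l\rangle-\langle f_{j+1},f_l\rangle-\langle f_j,f_{l+1}\rangle. \tag{16}
$$

**Lemma B.3.** *For $2\le m\le q$ and $j\ge0$, $\|\Delta N^j_k\|_m\le C\rho^j\alpha^{-1/2}$. For fixed $j,l\ge0$,*
$$
\sup_k\mathbb E\big|\alpha\operatorname{Cov}(\Delta N^j_k,\Delta N_k^l\mid\mathcal F_k)-\tau\Omega^{jl}\big|\to0.
$$

*Proof.* Condition on $\mathcal F_k$. Give each of the $b$ minibatch positions its own independent transition, and let a repeated index use the transition at its first position. Each sum in (12) is then a sum of $b$ i.i.d. terms plus a correction for repeated indices. By (8) and (11), the centered i.i.d. sum has unconditional $L^m$ norm at most $C\rho^j\sqrt b$.

Suppose a position has index $i$, and $i$ occurs $c$ times, with transitions $z'_1,\dots,z'_c$. Deleting that position changes the correction by at most
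$$
C\rho^jc\,\mathbf 1\{c\ge2\}\sum_{r=1}^c\{V(X_i,z_r')+V(X_i,z_{i,k})\}.
$$
The variable $c-1$ is $\operatorname{Bin}(b-1,1/n)$ and independent of $i$. This bound therefore has conditional $m$th moment at most $C\rho^{jm}(b/n)\mu_kV^m$. By (9), the centered correction has $L^m$ norm at most $C\rho^j\sqrt b\,(b/n)^{1/m}$. Since $w/(\alpha b)\le C(\alpha b)^{-1/2}$, the moment bound follows, and the correction is negligible in the covariance.

A first or second conditional moment of one i.i.d. term has the form $\mu_kF_{\bar\theta_k}$, where $F_\theta(x,z)$ is the corresponding integral against $K_{\theta,x}(z,dz')$. We have $|F_\theta|\le CV^2$. Discarding the event $\{V(x,z)\vee V(x,z')>a\}$ changes $F_\theta$ by at most $Ca^{2-q}V^q$. What remains is $Ca^3$-Lipschitz in $\theta$, by A.2 and A.3. Taking $a=w^{1/12}$ gives $\sup_k\mathbb E|\mu_k(F_{\bar\theta_k}-F_{\hat\theta})|\to0$.

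Lemma B.1 lets us replace $\mu_kF_{\hat\theta}$ by $\hat\pi F_{\hat\theta}$, which converges to the corresponding moment of $\chi$. Multiplying by $w^2/(\alpha b)\to\tau$ finishes the proof. ∎

The initial value $Y_0^j$ is a sum of independent terms. By (7) and (8),
$$
\mathbb EY_0^j\to M_j\vartheta_0,\qquad\|Y_0^j\|_m\le C\rho^j(1+w/\sqrt n)\quad(2\le m\le q). \tag{17}
$$
If $\mathfrak h+\mathfrak b\le1$, then $w^2/n\to\tau\lambda$. Lyapunov's central limit theorem applies because $n^{-q/2}\sum_iB(X_i)\to0$, and (17) controls the tail coordinates. Thus $Y_0$ converges in law in $\mathsf H$ to $\mathsf M\vartheta_0+\bar Y_0$, where $\bar Y_0$ is centered Gaussian with
$$
\operatorname{Cov}(\bar Y_0^j,\bar Y_0^l)=\tau\lambda\langle f_j,f_l\rangle. \tag{18}
$$

### B.4 Joint convergence with individual latent variables

**Lemma B.4.** *The process $(G,N^0,N)_{\lfloor\alpha t\rfloor}$ converges to a Brownian motion with covariance rate $\operatorname{diag}(A_0,\tau\Omega)$. The processes $\zeta_i^{(n)}$, $i\le i_0$, converge to the jump processes in Theorem 3.1. These convergences hold jointly, and jointly with that of $Y_0$ if $\mathfrak h+\mathfrak b\le1$. The Brownian motion, the jump processes and $\bar Y_0$ are mutually independent.*

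*Proof.* By (8) and Lemma B.3,
$$
\|N_k^j-N_l^j\|_q\le C\rho^j\sqrt{|k-l|/\alpha}. \tag{19}
$$
Since $q>2$, Kolmogorov's criterion gives tightness of each coordinate, with continuous limits. Doob's inequality gives $\mathbb E\max_{k\le T\alpha}|N^j_k|\le C\rho^j$, so the tail coordinates are uniformly small in $\mathsf H$. It is therefore enough to treat a finite vector $\mathbf N=(G,N^0,\dots,N^{j_0})$. Let $\Omega'$ be its proposed covariance rate.

For a vector $v$ and bounded deterministic vectors $v_l$, let
$$
\mathcal E_k=\exp\Big\{\mathrm i\,v\cdot(Y_0^j)_{j\le j_0}+\sum_{l<k}\Big(\mathrm i\,v_l\cdot\Delta\mathbf N_l+\frac{v_l^\top\Omega'v_l}{2\alpha}\Big)\Big\}.
$$
Take $v=0$ if $\mathfrak h+\mathfrak b>1$. For $k\le T\alpha$, the variable $\mathcal E_k$ is bounded. Taylor's theorem and Lemma B.3 give, uniformly in $k$,
$$
\|\Delta\mathcal E_k\|_q\le C\alpha^{-1/2},\qquad\mathbb E|\mathbb E(\Delta\mathcal E_k\mid\mathcal F_k)|=o(1/\alpha).
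$$

Define a reference chain by initializing and updating the first $i_0$ latent variables with the parameter fixed at $\theta_\star$. Let $H$ be a function of their path up to $k_1=\lfloor T\alpha'\rfloor$, with $|H|\le1$. Let $H_k$ be the reference conditional expectation of $H$ given the path up to time $k$, evaluated on the actual path.

The actual and reference transitions differ only when one of these indices is visited. By A.3,
$$
|\mathbb E(\Delta H_k\mid\mathcal F_k)|\le Cp_n|\bar\theta_k-\theta_\star|\sum_{i\le i_0}V(X_i,z_{i,k}).
$$
Since $k_1p_n\le C$, the sum of these terms over $k<k_1$ vanishes in $L^1$.

When none of these indices is visited, $|\Delta H_k|\le2i_0p_n$. Hence $\|\Delta H_k\|_{q/(q-1)}\le Cp_n^{1-1/q}$, and Hölder's inequality gives
$$
\sum_{k<k_1}\mathbb E|\Delta\mathcal E_k\Delta H_k|\le Ck_1\alpha^{-1/2}p_n^{1-1/q}\le C\alpha^{1/q-1/2}\to0.
$$
Telescoping the product $\mathcal E_kH_k$ now yields $\mathbb E[\mathcal E_{\lfloor T\alpha\rfloor}H]=\mathbb E[\mathcal E_0H_0]+o(1)$.

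The first $i_0$ variables contribute $O_P(w/n)$ to $Y_0$, and their initial laws converge in total variation to the reference laws. Therefore
$$
\mathbb E[\mathcal E_{\lfloor T\alpha\rfloor}H]=\mathbb E[\mathcal E_0]\,\mathbb E_{\rm ref}[H]+o(1),
$$
uniformly in $H$. Taking $v_l$ to be a step function of $l/\alpha$ identifies the Brownian limit and proves the asserted factorization.

In the reference chain, the successive states of each variable form a $K_{\theta_\star,X_i}$-chain. These chains are independent of each other and of the visit times. Two of the indices share a batch with probability $O(p_n^2)$. The rescaled visit times therefore converge to independent Poisson processes of rate $\lim\alpha'p_n=c_b\mathbf 1\{\mathfrak h+\mathfrak b\ge1\}$. This gives the stated jump processes. ∎

### B.5 Part 1: the case $\mathfrak h+\mathfrak b\le1$

Put $\mathbf x_k=(u_k,Y_k)$ and $\mathbf m_k=(DN_k^0+G_k,\lambda_nN_k)$. Define a bounded operator on $\mathbb R^d\times\mathsf H$ by
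$$
\mathcal L(u,y)=\big(D(-J_\star u+y^1-M_1u),\ \lambda(\mathsf S-\mathrm{Id})(y-\mathsf Mu)\big).
$$
Since $\alpha p_n\to\lambda$, equations (13)–(15) give, for $k<k_{\rm ex}$,
$$
\Delta\mathbf x_k=\alpha^{-1}(\mathcal L\mathbf x_k+\mathbf e_k)+\Delta\mathbf m_k,\qquad\|\mathbf e_k\|\le C\{\epsilon_k+o(1)\}(1+\|\mathbf x_k\|). \tag{20}
$$
We have $\alpha^{-1}\sum_{k\le T\alpha}\epsilon_k\to0$ in probability. By Gronwall's inequality, $\max_{k\le k_{\rm ex}\wedge T\alpha}\|\mathbf x_k\|=O_P(1)$. Exit requires $|u_k|>\sqrt w$, so $\mathbb P(k_{\rm ex}\le T\alpha)\to0$, and the accumulated errors in (20) vanish.

The solution of a linear integral equation with a bounded operator depends continuously on its forcing in the uniform norm. By Lemma B.4, $\mathbf x_{\lfloor\alpha t\rfloor}$ thus converges to the solution $(\vartheta,Y)$ of $d\mathbf x=\mathcal L\mathbf x\,dt+d\mathbf m$. The convergence is joint with the $\zeta_i$, and the limit is independent of them. We keep the same letters for the limiting noises.

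**The drift.** Let $\bar Y$ solve $d\bar Y=\lambda(\mathsf S-\mathrm{Id})\bar Y\,dt+\lambda\,dN$, starting from $\bar Y_0$. The first coordinate of $e^{\lambda t(\mathsf S-\mathrm{Id})}\mathsf M$ is $R(t)$. Variation of constants gives
$$
Y_t^1=\bar Y_t^1+R(t)\vartheta_0-\int_0^tR'(t-r)\vartheta_r\,dr.
$$
Equivalently,
$$
Y_t^1-M_1\vartheta_t=\bar Y^1_t-\frac d{dt}\int_0^tR(t-r)(\vartheta_r-\vartheta_0)\,dr.
$$
This proves (1) with $\Xi_t=G_t+DN_t^0+D\int_0^t\bar Y^1_r\,dr$. Uniqueness follows from Gronwall's inequality.

**The covariance.** By (16), the covariance (18) is a stationary solution of the covariance equation for $\bar Y$. Write $P_t=e^{\lambda t(K-\mathrm{Id})}$. Then
$$
\operatorname{Cov}(\bar Y_t^1,\bar Y_r^1)=\tau\lambda\langle P_{t-r}f_1,f_1\rangle\qquad(t\ge r),
$$
$$
\operatorname{Cov}(\bar Y^1_t,N^0_{t'})=\tau\lambda\int_0^{t\wedge t'}\langle P_{t-r}f_1,s-f_1\rangle\,dr.
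$$
The two kernels add up to $\tau\lambda\langle P_{t-r}f_1,s\rangle=\tau\lambda R(t-r)$. The Brownian part $G+DN^0$ has covariance rate $A$. This proves (2).

### B.6 Part 2: the case $\mathfrak h+\mathfrak b>1$

Now $\alpha p_n\to\infty$ and $\kappa<1$. The operator $\mathsf Q=\mathrm{Id}+p_n(\mathsf S-\mathrm{Id})$ satisfies $\|\mathsf Q\|\le1-p_n(1-\kappa)$ and $\|\mathrm{Id}-\mathsf Q\|\le2p_n$. All maxima below are over indices at most $k_{\rm ex}\wedge T\alpha$. Put $u^*=\max|u_k|$.

Solving (14) gives
$$
\frac{\max\|Y_k\|}{\alpha p_n}\le\frac{\|Y_0\|+Cu^*}{\alpha p_n}+\frac1\alpha\sum_{l<k_{\rm ex}\wedge T\alpha}\|e_l\|+C\max\Big\|\sum_{l<k}\mathsf Q^{k-1-l}\Delta N_l\Big\|.
$$
By (17), $\|Y_0\|=O_P(\sqrt{\lambda_n})$. By (10), for each $\varepsilon>0$ the last term is at most
$$
C\max_{|k-l|\le\varepsilon\alpha}\|N_k-N_l\|+Ce^{-(1-\kappa)\varepsilon\alpha p_n}\max\|N_k\|.
$$
By Lemma B.4, this vanishes in probability as $n\to\infty$ and then $\varepsilon\to0$. Together with (15), we obtain $\max\|Y_k\|/(\alpha p_n)=o_P(1)(1+u^*)$.

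The map $\sigma(y)=\sum_jy^j$ is bounded on $\mathsf H$, and $\sigma((\mathsf S-\mathrm{Id})y)=-y^1$. Apply $\sigma$ to (14), sum over time, divide by $\alpha p_n$, and substitute into (13). Uniformly in $k\le k_{\rm ex}\wedge T\alpha$,
$$
u_k=u_0-\frac1\alpha\sum_{l<k}DJ_\star u_l+G_k+D\{N_k^0+\sigma(N_k)\}+o_P(1)(1+u^*).
$$
As in Part 1, Gronwall's inequality rules out exit and gives an OU limit, independent of the $\zeta_i$.

To find its covariance, put $\varphi=\sum_{j\ge1}f_j$. This solves the Poisson equation $\varphi=K(s+\varphi)$, so
$$
\sum_{j\ge0}\chi^j=\nabla\ell(\theta_\star;X)+(s+\varphi)(X,Z')-K(s+\varphi)(X,Z).
$$
The covariance of this sum is
$$
I_\star+\langle s+\varphi,s+\varphi\rangle-\langle\varphi,\varphi\rangle=\widetilde I_\star+\sum_{j\ge1}(M_j+M_j^\top).
$$
The diffusion matrix is therefore $A_K$. This completes the proof of Theorem 3.1. ∎

## C. Proofs of the Calibration Results

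In this appendix $\tau\lambda=1$.

### C.1 Proof of Theorem 3.2

**Part 1.** The kernel $R$ is bounded, so $\Phi$ grows at most exponentially. For large real $\omega$,
$$
\widehat\Phi=(\omega\,\mathrm{Id}+DJ_\star+\omega D\widehat R)^{-1},\qquad\widehat\Psi=\widehat\Phi(\mathrm{Id}+D\widehat R).
$$
Hence $\omega\widehat\Psi-\mathrm{Id}=-\widehat\Phi DJ_\star$, that is,
$$
\Psi'=-\Phi DJ_\star. \tag{21}
$$
The solution of (1) is $\vartheta_t=\Psi_t\vartheta_0+\int_0^t\Phi_{t-r}\,d\Xi_r$. It is Gaussian, and by (2),
$$
\Sigma_t=\int_0^t\Phi_rA\Phi_r^\top dr+\int_0^t\!\!\int_0^t\Phi_rDR(r'-r)D\Phi_{r'}^\top\,dr'dr.
$$
Differentiating and using (21) gives
$$
\Sigma'=\Phi A\Phi^\top+\Phi D(\Psi-\Phi)^\top+(\Psi-\Phi)D\Phi^\top=\Phi(A-2D)\Phi^\top-(\Psi J_\star^{-1}\Psi^\top)'.
$$
Integrating from $\Sigma_0=0$ and $\Psi_0=\mathrm{Id}$ proves the formula.

**Part 2.** Put $u_t=\Psi_t\vartheta_0$ and $v_t=u_t'$. With $K^*$ the $L^2$ adjoint of $K$, define the scalar function
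$$
\eta_t=-\int_0^te^{\lambda(t-r)(K^*-\mathrm{Id})}(s^\top v_r)\,dr.
$$
Equation (1) without noise becomes the bounded linear system
$$
D^{-1}v=-J_\star u+\langle Ks,\eta\rangle,\qquad\eta'=\lambda(K^*-\mathrm{Id})\eta-s^\top v. \tag{22}
$$
Write $\partial\eta=\eta(X,Z')-\eta(X,Z)$. Invariance gives
$$
\langle(\mathrm{Id}-K)f,\eta\rangle=\mathbb E[f(X,Z')\,\partial\eta],\qquad\langle(\mathrm{Id}-K)\eta,\eta\rangle=\tfrac12\mathbb E(\partial\eta)^2. \tag{23}
$$
Consider the energy $E=\frac12(u^\top J_\star u+\|\eta\|_2^2)$. By (22) and (23),
$$
\begin{aligned}
E'&=-v^\top D^{-1}v-\mathbb E[v^\top s(X,Z')\,\partial\eta]-\tfrac\lambda2\mathbb E(\partial\eta)^2\\
&=-v^\top\Big(D^{-1}-\frac{M_\star}{2\lambda}\Big)v-\frac1{2\lambda}\mathbb E\big(v^\top s(X,Z')+\lambda\,\partial\eta\big)^2.
\end{aligned}
$$
Under (3), the pair $(u,\eta)$ is therefore bounded, and
$$
\int_0^\infty\big(|v_t|^2+\|\partial\eta_t\|_2^2\big)dt\le C|\vartheta_0|^2, \tag{24}
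$$
with $C$ independent of $K$. By (21), $\Phi\in L^2$.

A bounded solution of (22) has bounded derivative. The integrand in (24) is thus uniformly continuous, so it tends to zero. By (23), $\langle f,\eta_t\rangle\to0$ for every $f$ in the range of $\mathrm{Id}-K$, and by boundedness for every $f$ in its closure.

Since $K$ is a contraction, this closure is $\ker(\mathrm{Id}-K)^\perp$. The components of $Ks$ have conditional mean zero given $X$, so ergodicity places them in that space. The first equation in (22) now gives $u_t\to0$. As $\vartheta_0$ was arbitrary, $\Psi_t\to0$.

**Part 3.** If $A=2D$, then $2D\succeq\lambda^{-1}D\widetilde I_\star D$. Hence $2\lambda D^{-1}\succeq I_\star+M_\star\succ M_\star$, and the integral in (4) is zero.

**Part 4.** For the lazy kernel, $R(t)=\gamma M_\star e^{-\nu t}$ with $\nu=\lambda(1-\gamma)$. Also $\frac\lambda2\|\partial\eta\|_2^2=\nu\|\eta\|_2^2$, because $\eta$ has conditional mean zero. Equations (21), (22) and (24) then give $\|\Psi-\Phi\|_{L^2}\le C\nu^{-1/2}$.

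Differentiating $\Psi-\Phi=\Phi*(DR)$ and using (21) yields
$$
\Phi'=-\Phi D(J_\star+\gamma M_\star)+\nu(\Psi-\Phi).
$$
The matrices $e^{-tD(J_\star+\gamma M_\star)}$ decay exponentially, uniformly in $\gamma\in[0,1]$. The forcing term has $L^2$ norm $O(\sqrt\nu)$. By Young's inequality, $\Phi\to e^{-tD(J_\star+M_\star)}$ in $L^2$ as $\gamma\uparrow1$. At $\gamma=0$ we have $\Phi_t=e^{-tDJ_\star}$.

Suppose $\Upsilon=\Sigma_K-J_\star^{-1}$ does not depend on $\gamma$. By (4), it solves both Lyapunov equations
$$
DJ_\star\Upsilon+\Upsilon J_\star D=A-2D=D(J_\star+M_\star)\Upsilon+\Upsilon(J_\star+M_\star)D.
$$
Subtracting gives $DM_\star\Upsilon+\Upsilon M_\star D=0$. The eigenvalues of $DM_\star$ are positive, so $\Upsilon=0$ and hence $A=2D$. ∎

### C.2 Proof of Theorem 3.3

**Sufficient conditions for (5).** For exact draws $R=0$, and (5) holds because $J_\star$ and $D$ are positive definite.

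Now assume (3). The case $\omega=0$ is immediate. For $\omega\ne0$ with $\operatorname{Re}\omega\ge0$, put $c=\lambda/(\lambda+\omega)$. Then $|c|<1$ and $\lambda\widehat R(\omega)=\sum_{j\ge1}c^jM_j$. For nonzero $v\in\mathbb C^d$, let $\phi=(\mathrm{Id}-cK)^{-1}(v^*s)$. We have
$$
\operatorname{Re}\,v^*\{M_\star+2\lambda\widehat R(\omega)\}v=\|\phi\|_2^2-|c|^2\|K\phi\|_2^2\ge0.
$$
By (3), $\operatorname{Re}\,v^*\{J_\star/\omega+D^{-1}+\widehat R(\omega)\}v>0$. This proves (5).

**Exponential stability.** The operator $\mathcal L$ is a finite-rank perturbation of $\operatorname{diag}(-\mathrm{Id},\lambda(\mathsf S-\mathrm{Id}))$. The spectrum of the latter lies in the open left half-plane, since $\kappa<1$. By the Fredholm alternative, any spectral point $\omega$ of $\mathcal L$ with $\operatorname{Re}\omega\ge0$ has an eigenvector $(u,y)$.

The second component of the eigenvalue equation gives
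$$
y-\mathsf Mu=-\omega\{(\omega+\lambda)\mathrm{Id}-\lambda\mathsf S\}^{-1}\mathsf Mu,
$$
so $u\ne0$. The first component then gives $\{J_\star+\omega D^{-1}+\omega\widehat R(\omega)\}u=0$, contradicting (5).

Since $\mathcal L$ is bounded, it follows that $\|e^{t\mathcal L}\|\le Ce^{-3c_0t}$ for some $c_0>0$. The vector $\Psi_tu$ is the first component of $e^{t\mathcal L}(u,\mathsf Mu)$. Thus $\Psi$, $\Psi'$ and, by (21), $\Phi$ decay exponentially.

We now use the equivalent norm $\sup_{t\ge0}e^{3c_0t}\|e^{t\mathcal L}\mathbf x\|$. In this norm, $\mathsf A=\mathrm{Id}+\mathcal L/\alpha$ satisfies $\|\mathsf A\|\le1-2c_0/\alpha$ for large $n$.

**Comparison with the linear recursion.** Let
$$
\mathbf y_k=\mathsf A^k\mathbf x_0+\sum_{l<k}\mathsf A^{k-1-l}\Delta\mathbf m_l.
$$
The bounds (17) and (19) now hold for every moment. With (10) and Minkowski's inequality, they give $\sup_k\mathbb E\|\mathbf y_k\|^m\le C_m$ for every $m$.

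The number of iterations is polynomial in $n$. By Markov's inequality and a union bound, the event
$$
\max_{k\le\alpha t_n}\epsilon_k\le n^{-\delta/2},\qquad\max_{k\le\alpha t_n}\|\mathbf y_k\|\le n^{1/8}
$$
has probability tending to one. On this event, (20) gives, for $k<k_{\rm ex}\wedge\alpha t_n$,
$$
\|\mathbf x_{k+1}-\mathbf y_{k+1}\|\le(1-c_0/\alpha)\|\mathbf x_k-\mathbf y_k\|+o(1)\,\alpha^{-1}(1+\|\mathbf y_k\|).
$$
Iterating shows that $\|\mathbf x_k\|\le2n^{1/8}$ for $k\le k_{\rm ex}\wedge\alpha t_n$. Exit requires $|u_k|>n^{1/4}$, so it does not occur. Taking expectations on the same event shows that $\mathbf x_k-\mathbf y_k\to0$ in probability along every deterministic sequence $k\le\alpha t_n$.

**The limiting law.** Suppose $k/\alpha\to\infty$ and fix $T$. Write $\mathbf y_k$ as $\mathsf A^{\lfloor T\alpha\rfloor}\mathbf y_{k-\lfloor T\alpha\rfloor}$ plus the contribution of the last $\lfloor T\alpha\rfloor$ increments. The first term is $O(e^{-c_0T})$ in $L^1$.

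Lemma B.3 is uniform in $k$, so the proof of Lemma B.4 applies on this window, with $H=1$, $v=0$, and $v_l=0$ outside it. The second term therefore converges in law to $\int_0^Te^{(T-r)\mathcal L}d\mathbf m_r$. The first component of this integral differs from $\vartheta_T$ by an exponentially small term. Letting $T\to\infty$ and using part 1 of Theorem 3.2, we find that $u_k$ converges in law to $\mathcal N(0,\Sigma_K)$.

The same characteristic-function argument gives independent limits on two disjoint windows. Thus $\vartheta^{(n)}_{rt_n}$ and $\vartheta^{(n)}_{r't_n}$ are asymptotically independent for $0<r<r'\le1$. With $\bar f=f-\int f\,d\mathcal N(0,\Sigma_K)$, bounded convergence gives
$$
\mathbb E\Big(\frac1{t_n}\int_0^{t_n}\bar f(\vartheta^{(n)}_t)\,dt\Big)^2=\int_0^1\!\!\int_0^1\mathbb E\big[\bar f(\vartheta^{(n)}_{rt_n})\bar f(\vartheta^{(n)}_{r't_n})\big]\,dr\,dr'\to0.\qquad∎
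$$

### C.3 Proof of Corollary 3.4

We replicate the latent variables, as in Doucet et al. (2002). The algorithm with $S$ chains is Algorithm 1 for the density $\prod_{l=1}^Sp(x,z^l\mid\theta)$, with the product kernel, prior $\pi_0^S$, step size $h/S$ and inverse temperature $\beta/S$. Our proofs never use normalization in $x$ or normalization of the prior.

Assumptions A.2 and A.3 hold with envelope $\sum_lV(x,z^l)$. For the Lipschitz bound, change one factor of the kernel at a time. Split the test function into a part bounded by $V(x,z^l)$ and a part bounded by the other summands, and apply A.3 with $a=1$ and $a=0$, respectively.

In the replicated model, $(D,J_\star,R,\widetilde I_\star)$ becomes
$$
(D/S,\ SJ_\star,\ SR,\ S^2I_\star+SM_\star),
$$
and $A_0$ is unchanged. The products $DJ_\star$ and $DR$ are unchanged, and hence so are $\Phi$ and $\Psi$. Substituting into Theorem 3.1 and part 1 of Theorem 3.2 proves the corollary. ∎
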